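# D4L and Negative Curvature: A Sharp Stability Limit for the Decentralized Saddle Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D4L method of Koppel, Warnell, Stump and Ribeiro enforces agreement among $N$ agents through Lagrange multipliers alone. We ask how much negative curvature the local losses may have before its linearized mean dynamics lose stability at a minimizer. Let $\Gamma$ be the largest singular value of the incidence matrix. On every connected network with $N\ge3$, we find a destabilizing problem in two variables whose local Hessians lie between $-\delta I$ and $I$ and average to at least $(\frac12-\delta)I$, where $\delta=12\Gamma/(N-2)$. This order is optimal. When $N$ is a large power of two and $1\le\Gamma\le N$, we construct weighted complete graphs that are stable whenever the Hessians lie between $-c(\mu)(\Gamma/N)I$ and $I$ and average to at least $\mu I\succ0$. We also show that the convergence theorem for D4L fails as stated, even with a strongly convex aggregate loss. Finally, every connected network with $N\ge4$ carries a sparse dictionary learning problem with an unstable global minimizer.

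## I. Introduction

We determine how far the decentralized Arrow–Hurwicz method can be taken beyond convex losses. Koppel, Warnell, Stump and Ribeiro [1] apply this method to task-driven dictionary learning [2]. Each agent descends on its own non-convex loss, and each edge ascends on a multiplier. There is no averaging step and no quadratic penalty. Theorem 1 of [1] asserts asymptotic stationarity on any connected network, with no restriction on the amount of non-convexity.

Related work indicates that some restriction is needed. Towfic and Sayed [3] give examples in which the method fails when individual agents have singular covariance matrices. Alghunaim and Sayed [4] prove linear convergence when every local loss is strongly convex, and observe divergence numerically with non-convex ones. Holding and Lestas [5] describe the oscillations that persist in the convex case. Methods with an added penalty or tracking step do have guarantees for non-convex problems [6], [7].

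The linearized method is a network of oscillators damped by the local Hessians. For semidefinite damping with at least one fully damped node, Koerts et al. [8] characterize stability by an observability condition. Indefinite damping is studied in [9]. These results concern a given network with given losses. They leave open whether a well chosen network, such as an expander with generic weights, could handle all mildly non-convex losses with a strongly convex sum. To our knowledge, no bound valid for all networks was known, nor was the optimal dependence on their size.

Our main contribution is to find this dependence. On every network, the tolerable negative curvature is bounded by a multiple of the smallest *spacing* between singular values of the incidence matrix, and hence by $O(\Gamma/N)$. For $N$ a large power of two, an explicit weighted network attains this order. Both statements concern linear stability at a minimizer, with local Hessians at most $I$ and a well conditioned average. The upper bound combines Forster's isotropic position [10] with a maximum principle for the spectral abscissa. The construction uses localized eigenvectors with faint tails that cover almost the whole network.

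Section II formulates the problem. Section III defines the tolerance of a network and relates it to the iterates of [1]. We prove the upper bound in Section IV and give the matching construction in Section V. Section VI exhibits the instability in sparse dictionary learning, and Section VII concludes.

## II. Decentralized Learning with Weakly Convex Losses

Consider $N$ agents on a connected graph with positive edge weights. Agent $i$ holds a variable $x_i\in\mathbb R^d$ and an expected loss $f_i$. In [1], $x_i$ consists of a dictionary and a classifier. The agents seek to solve
$$\min_x\ f(x):=\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to}\quad Cx=0. \tag{1}$$
The incidence matrix $C$ has one row $\sqrt{w_{ij}}\,(e_i-e_j)^T$ for each edge of weight $w_{ij}$. Matrices indexed by agents act on each of the $d$ coordinates separately.

Write $L=C^TC$, and denote the nonzero singular values of $C$ by
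$$\gamma=\sigma_1\le\dots\le\sigma_{N-1}=\Gamma .$$
In [1] every link appears in both orientations with weight one. We call such networks *unweighted*. For them, $\Gamma^2$ is at most $2N$ and at most four times the largest degree.

Let $H=\operatorname{diag}(H_1,\dots,H_N)$ collect the local Hessians at a minimizer, which are real symmetric matrices. We call $H$ *$(\delta,\mu)$-admissible* if
$$-\delta I\preceq H_i\preceq I\quad\text{for all }i,\qquad \frac1N\sum_{i=1}^NH_i\succeq\mu I. \tag{2}$$
Thus $\delta$ measures local non-convexity. When $\mu>0$, the centralized problem has condition number at most $1/\mu$ at the minimizer.

## III. Block Saddle Point Method

With exact gradients, the method of [1] is
$$x_{t+1}=\mathcal P\big[x_t-\epsilon_t(\nabla f(x_t)+C^T\lambda_t)\big],\qquad \lambda_{t+1}=\mathcal P\big[\lambda_t+\epsilon_tCx_{t+1}\big]. \tag{3}$$
The projections are onto compact convex sets, and the steps satisfy $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$. Near an interior KKT point, the component of $\lambda$ in $\ker C^T$ is constant and has no effect. The remaining variables have linearized mean dynamics with matrix
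$$A(H)=\begin{pmatrix}-H&-C^T\\ C&0\end{pmatrix}\quad\text{on }\mathbb R^{Nd}\times\operatorname{range}C .$$
Let $\alpha(H)$ be the largest real part of an eigenvalue of $A(H)$. We also use this notation for complex $H$.

Eliminating $\lambda$ shows that, for $s\ne0$,
$$s\text{ is an eigenvalue of }A(H)\iff sI+L/s+H\text{ is singular}. \tag{4}$$
Every eigenvector $(x,\lambda)$ has $x\neq0$ and satisfies
$$(\operatorname{Re}s)(\|x\|^2+\|\lambda\|^2)=-\operatorname{Re}x^*Hx. \tag{5}$$
In particular, $\alpha(H)<0$ when $H\succ0$. For $0<\mu<1$, define the *tolerance* of the network as
$$\tau_\mu(C)=\inf\{\delta\ge0:\ \alpha(H)\ge0\text{ for some $(\delta,\mu)$-admissible $H$, in some dimension }d\}.$$

An unstable linearization prevents convergence of the iterates themselves, in the following sense.

**Proposition 1.** *Let $H$ be $(\delta,\mu)$-admissible, with $0<\delta\le\frac12$, $\mu>0$ and $\alpha(H)>0$. Fix steps $\epsilon_t\in(0,\frac12)$ as above, and feasible sets with the origin in their interiors. There are smooth losses with $\nabla f_i(0)=0$ and $H_i\preceq\nabla^2f_i\preceq H_i+2\delta I$ everywhere, for which the following holds. For almost every $(x_0,\lambda_0)$ near the origin, the projections in (3) are never active, and*
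$$\|\nabla f(x_t)+C^T\lambda_t\|+\|Cx_{t+1}\|\not\to0. \tag{6}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Adding the penalty $\frac12\|Cx\|^2$ replaces $H$ by $H+L$. Suppose that $\gamma\ge1$ and $\delta\le1$. Put $H_+=H+\delta I$, and split $x=\bar x+x_\perp$ into its consensus and disagreement parts. Then $\sqrt\mu\|\bar x\|\le\|H_+^{1/2}x\|+\sqrt2\|x_\perp\|$, which gives $\mu\|x\|^2\le4x^T(H_++L)x$. The penalized dynamics are therefore stable for all $\delta<\mu/4$, whatever the value of $N$. The dependence on $N$ found below comes from using multipliers alone.

## IV. Instability Analysis

We now bound the tolerance of an arbitrary network. We use three known results.

**Lemma 1.**

*(a) (Forster [10].) Let $u_1,\dots,u_N\in\mathbb R^d$, with $N\ge d$, be such that any $d$ of them are linearly independent. There is an invertible $T$ for which the orthogonal projectors onto the lines through $Tu_1,\dots,Tu_N$ sum to $(N/d)I$.*

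*(b) (Takagi; see [11, Sec. 4.4].) If $\eta$ is a singular value of a complex matrix $F=F^T$, then $Fv=\eta\bar v$ for some $v\ne0$.*

*(c) (Vesentini [12].) The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.*

The first step finds a combination of any $d$ network modes that escapes all damping, although the average damping is strong.

**Lemma 2.** *Let $\mathcal U\subset\mathbb R^N$ be a subspace of dimension $d$. There are a unit vector $x\in\mathcal U\otimes\mathbb R^d$ and a $(0,1-1/d)$-admissible $H^0$ with $H^0x=0$.*

*Proof.* Let $u_i^T$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal U$. Approximate $(u_i)$ by families in general position, and apply Lemma 1(a) to each, scaled so that $\|T\|_F=1$. By compactness, a subsequence yields a matrix $T$ with $\|T\|_F=1$ and rank-one orthogonal projectors $P_i$ such that
$$P_iTu_i=Tu_i,\qquad\sum_iP_i=(N/d)I .$$
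Take $x_i=Tu_i$ and $H_i^0=I-P_i$. Then $\|x\|=\|T\|_F=1$. ∎

If $\mathcal U$ is spanned by modes of nearly equal frequency, then $x$ gives an approximate eigenvector of $A(H^0)$. This matrix is not normal, so it need not have an eigenvalue nearby. Moreover, we may perturb only the local Hessians, and they must stay real. The next lemma overcomes both difficulties at the cost of an absolute constant.

**Lemma 3.** *Let $H^0\succeq0$ be real symmetric, and let $H^0x=0$ for a unit vector $x$ in the spectral subspace of $L$ for $[a^2,(a+g)^2]$, where $a>0$. For every $\delta>0$ with $\delta\ge12g$, there is a real diagonal matrix $E$ with $0\preceq E\preceq\delta I$ and $\alpha(H^0-E)\ge\delta/30$.*

*Proof.* We first create an unstable eigenvalue with a complex diagonal perturbation. We then use the maximum principle to replace that perturbation by a real one.

Put $\omega^2=(a^2+(a+g)^2)/2$. Let $s$ be a root of $s^2-\frac\delta2s+\omega^2=0$ with largest real part. Then $\operatorname{Re}s\ge\delta/4$ and $|s|\ge\omega$. The complex symmetric matrix
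$$F=sI+L/s+H^0-\tfrac\delta2I$$
satisfies $Fx=(L-\omega^2I)x/s$. Hence
$$\|Fx\|\le\frac{g(2a+g)}{2\omega}\le g .$$
By Lemma 1(b), $Fv=\eta\bar v$ for some $v\ne0$ and $0\le\eta\le g$. Define a diagonal matrix $\Delta$ by $\Delta_{jj}=-\eta\bar v_j/v_j$, with $\Delta_{jj}=0$ when $v_j=0$. Then $\|\Delta\|\le g$ and $(F+\Delta)v=0$. (That diagonal perturbations suffice for complex symmetric matrices is known in robust control [13].)

For $z\in\mathbb C$, set
$$H(z)=H^0-\tfrac\delta2I+\operatorname{Re}\Delta+z\operatorname{Im}\Delta,\qquad u(z)=\alpha(H(z)).$$
The function $u$ is continuous. It is subharmonic by Lemma 1(c), applied to $\exp A(H(z))$. At $\mathrm i=\sqrt{-1}$, relation (4) gives $u(\mathrm i)\ge\operatorname{Re}s\ge\delta/4$.

For real $t$ with $|t|\le\sqrt{35}$, we have $\|\operatorname{Re}\Delta+t\operatorname{Im}\Delta\|\le g\sqrt{1+t^2}\le\delta/2$. Therefore
$$H^0-\delta I\preceq H(t)\preceq H^0. \tag{7}$$
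The Hermitian part of $H(z)$ is $H(\operatorname{Re}z)$. So (5) and (7) give $u\le\delta$ on the upper half-disc of radius $\sqrt{35}$.

In this half-disc, the harmonic measure of the semicircle at the point $\mathrm i$ is $\frac4\pi\arctan(1/\sqrt{35})<0.22$. If $u<\delta/30$ held on the whole diameter, the maximum principle would give
$$\frac\delta4\le u(\mathrm i)\le\frac\delta{30}+0.22\cdot\frac{29\delta}{30}=0.246\,\delta ,$$
a contradiction. Thus $u(t)\ge\delta/30$ for some $t$ on the diameter. Take $E=H^0-H(t)$. ∎

We can now state the first main result. For $2\le d<N$, define the spacing
$$g_d=\min_{1\le k\le N-d}(\sigma_{k+d-1}-\sigma_k).$$

**Theorem 1.** *Consider any connected weighted network, and let $2\le d<N$. For every $\delta>0$ with $\delta\ge12g_d$, there is a $(\delta,\,1-1/d-\delta)$-admissible $H$ in dimension $d$ with $\alpha(H)\ge\delta/30$. Moreover,*
$$g_d\le\frac{(d-1)(\Gamma-\gamma)}{N-d}. \tag{8}$$

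*Proof.* Apply Lemma 2 to the span of $d$ eigenvectors of $L$ that realize $g_d$. Then apply Lemma 3 and take $H=H^0-E$. This matrix is block diagonal and lies between $H^0-\delta I$ and $H^0$, so it satisfies (2) with the stated parameters. To obtain (8), sum the $N-d$ differences defining $g_d$. Each gap between consecutive singular values is counted at most $d-1$ times. ∎

By (5), the growth rate in Theorem 1 is within a factor of 30 of the largest possible. The case $d=2$ has three consequences.

*(i) Repeated eigenvalues.* If $L$ has a repeated nonzero eigenvalue, then $\tau_\mu=0$ for every $\mu<\frac12$. This covers unweighted cycles, square grids and complete graphs, including the three-robot network of [1].

*(ii) Step-size ratios.* Multiplying the dual step by a constant $r$ amounts to replacing $C$ by $\sqrt r\,C$. For $0<\delta\le\frac14$, stability for all $(\delta,\frac14)$-admissible Hessians therefore requires
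$$r>\Big(\frac{\delta(N-2)}{12\Gamma}\Big)^2 .$$
On unweighted networks of bounded degree, including expanders, the ratio must be $\Omega(\delta^2N^2)$.

*(iii) Theorem 1 of [1] does not hold as stated.* Suppose that $g_2<1/24$. By (8), this is true of every unweighted network with $N\ge1200$. Theorem 1 then supplies a matrix $H$ as required in Proposition 1. Regard $x_i\in\mathbb R^2$ as a dictionary with one atom, let the loss be $f_i(x_i)$, and take $\epsilon_t=1/(t+3)$. The losses are smooth and noiseless, so Assumptions 1–4 of [1] hold. The aggregate loss is even strongly convex. Yet (6) contradicts the asserted convergence. The proof in [1] subtracts the dual increment of the Lagrangian from the primal increment and telescopes the result, whereas it is the sum of the two that telescopes.

## V. Networks of Optimal Tolerance

We next show that the order $\Gamma/N$ cannot be lowered.

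**Theorem 2.** *For each $\mu\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be a power of two, and let $1\le\Gamma\le N$. There is a complete graph on $N$ agents with positive weights, $\sigma_{N-1}=\Gamma$ and $\gamma\ge\Gamma/\sqrt2$, on which $\alpha(H)<0$ for every $(c\Gamma/N,\mu)$-admissible $H$, in every dimension.*

Combine this with Theorem 1 for $d=\lceil2/(1-\mu)\rceil$. For large powers of two $N$ and $1\le\Gamma\le c'(\mu)N$, we obtain
$$\sup\{\tau_\mu(C):\ C\text{ has $N$ agents and largest singular value }\Gamma\}=\Theta_\mu(\Gamma/N). \tag{9}$$

**Remark 2.** It is natural to try making every eigenvector flat, so that each mode sees the average curvature. This loses a square. Suppose that orthogonal eigenvectors $u,u'$ have entries $\pm N^{-1/2}$ and singular values $a>0$ and $a+g$, with $g\le\frac12$. With $\omega$ as in Lemma 3, put $\beta=g(2a+g)/(2\omega)\le g$ and
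$$v_i=\big((1+\mathrm i\beta)u_i,\ (1-\mathrm i\beta)u_i'\big),\qquad H_i=I-\tfrac N2v_iv_i^* .$$
These Hermitian blocks have eigenvalues $1$ and $-\beta^2$, and their average is $\frac12(1-\beta^2)I$. The vector $x_i=(u_i,u_i')$ is a null vector in (4) for $s=\mathrm i\omega$. Writing the blocks as real symmetric $4\times4$ matrices gives $\tau_{1/4}\le g^2$. For bounded $\Gamma$, a flat eigenbasis thus tolerates only $O(N^{-2})$.

Our construction instead places modes of nearly equal frequency on disjoint sets of agents. A small rotation then gives each mode a tail through which it feels the average curvature. Throughout the proof, $K$ denotes constants that depend only on $\mu$ and not on the choice of $b_0$ or $\eta$ below.

### A. Network construction

Fix a power of two $M\ge2/\mu$. Let $b_0$ be a large power of two, chosen at the end, and put $N_0=Mb_0$. Let $m$ be the largest power of two not exceeding $\min(\Gamma,N/N_0)$, and let $b=N/(mM)$. Then
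$$b\ge b_0,\qquad \Gamma/(2N_0)\le m\le\Gamma. \tag{10}$$
Identify $\mathbb R^N$ with $\mathbb R^m\otimes\mathbb R^M\otimes\mathbb R^b$. *Group $p$* consists of the $N/M$ agents whose middle index is $p\in\{1,\dots,M\}$.

*(i) Frequencies.* For $n$ a power of two, let $Q_n$ be the Laplacian of the $n$-vertex hypercube with weights $\frac12,1,2,\dots$ in its successive directions. Its eigenvalues are $0,1,\dots,n-1$. Its eigenvectors are the Walsh vectors, whose entries are $\pm n^{-1/2}$.

For $1\le k\le\log_2b$ and $0\le l<b/2^k$, let $\psi_{kl}\in\mathbb R^b$ be the Haar wavelet of level $k$. It equals $\pm2^{-k/2}$ on the two halves of the $l$th dyadic interval of length $2^k$, and zero elsewhere. Define
$$\theta_{pkl}=M+2(p-1)+2^{-k/2}\Big(1+\frac{l\,2^k}{4b}\Big),$$
$$\Theta=Q_M\otimes\frac{\mathbf 1\mathbf 1^T}b+\sum_{p,k,l}\theta_{pkl}\,e_pe_p^T\otimes\psi_{kl}\psi_{kl}^T,$$
$$L_0=3M\,Q_m\otimes I+I\otimes\Theta+\rho m\Big(I-\frac{\mathbf 1\mathbf 1^T}N\Big),\qquad\rho=26M^4 .$$
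The spectrum of $\Theta$ lies in $[0,3M-1]$. Hence the nonzero spectrum of $L_0$ lies in $[\rho m,2\rho m]$.

The matrix $L_0$ has an orthonormal eigenbasis with two kinds of members, where $\chi,\chi'$ denote Walsh vectors. The *flat modes* are $\chi\otimes\chi'\otimes\mathbf 1/\sqrt b$. The *localized modes* are $\chi\otimes e_p\otimes\psi_{kl}$.

The eigenvalue of a flat mode is at distance at least $1$ from all the others. For a localized mode, note that the last term of $\theta_{pkl}$ lies in $2^{-k/2}[1,\frac54)$. The distance from its eigenvalue to that of another mode is therefore at least
$$\begin{cases}2^{k/2}/(4b)&\text{for the same }\chi,p,k\text{ and a different }l,\\ 2^{-k/2}/10&\text{for the same }\chi,p\text{ and a different level},\\ 1&\text{for every other mode.}\end{cases} \tag{11}$$

*(ii) Tails.* Let $S$ be a principal submatrix of order $b-1$ of the symmetric Sylvester–Hadamard matrix of order $b$. Its entries are $\pm1$, and $\|S\|\le\sqrt b$. Index its rows and columns by the wavelets. Put $\nu_1=1$ and $\nu_k=\frac14$ for $k\ge2$. Let $J$ be the $M\times M$ matrix with $J_{pp'}=\operatorname{sgn}(p-p')$, and set
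$$W=\sum_{k,l,k',l'}\nu_k\nu_{k'}S_{kl,k'l'}\,\psi_{kl}\psi_{k'l'}^T,\qquad Z=\frac1b\,J\otimes W .$$
We also write $Z$ for $I_m\otimes Z$. This matrix is antisymmetric, annihilates the flat modes, and satisfies $\|Z\|\le M/\sqrt b$.

Each coordinate of $\mathbb R^b$ lies in the support of exactly one wavelet per level. Every entry of $W\psi_{kl}$ thus has modulus at least
$$\tfrac14\Big(2^{-1/2}-\tfrac14\sum_{k'\ge2}2^{-k'/2}\Big)>\tfrac1{16}.$$
Consequently, a localized mode $u$ in group $p$ satisfies
$$|(Zu)_i|\ge\frac1{16\,b\sqrt m}\qquad\text{for every agent $i$ outside group }p. \tag{12}$$
The network is defined by
$$L=\kappa\,e^ZL_0e^{-Z},\qquad\kappa=\Gamma^2/\|L_0\|\ge\Gamma/(2\rho), \tag{13}$$
where the inequality uses (10). Its nonzero spectrum lies in $[\Gamma^2/2,\Gamma^2]$, and $L\mathbf 1=0$.

*(iii) Positive weights.* We check that the off-diagonal entries of $L$ are negative. Conjugation by $e^Z$ changes only the term $I\otimes\Theta$ of $L_0$. We bound the off-diagonal entries of $e^Z\Theta e^{-Z}$ from above in three parts.

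- Consider two coordinates in one group whose smallest common dyadic interval has level $k$. The wavelet part of $\Theta$ contributes $-2^{-k}$ times a value $\theta$ of level $k$, plus $2^{-k'}$ times a smaller value for each $k'>k$. The total is negative. Hence the off-diagonal entries of $\Theta$ are at most $M/b$.
- The commutator $Z\Theta-\Theta Z$ involves only the vectors $e_p\otimes\psi_{kl}$, with coefficients of modulus at most $3M/b$. Its entries are at most $(3M/b)(\sum_k2^{-k/2})^2\le18M/b$.
- The second-order Taylor remainder has norm at most $2\|Z\|^2\|\Theta\|\le6M^3/b$.

These bounds sum to at most $25M^3/b$. Off the diagonal, the first term of $L_0$ is nonpositive, and the last equals $-\rho m/N=-26M^3/b$. So $L$ is the Laplacian of a complete graph with positive weights.

### B. Proof of Theorem 2

Let $\delta=\eta/b$, where $\eta\le1$ is a small constant. By (10), $\delta\ge c\Gamma/N$ with $c=\eta M/(2N_0)$. It suffices to treat $(\delta,\mu)$-admissible $H$. These matrices form a convex set containing $I$, and $\alpha(I)<0$. By continuity, we need only exclude eigenvalues on the imaginary axis. We show that a corresponding eigenvector would concentrate on one mode, and that this mode dissipates too much energy.

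Zero is not an eigenvalue. Indeed, $Cx=0$ forces $x=\mathbf 1\otimes v$. Summing the blocks of $Hx+C^T\lambda=0$ then gives $\sum_iH_iv=0$, so $v=0$.

Suppose that $\mathrm i\omega\neq0$ is an eigenvalue. By (4), some complex unit vector $x$ satisfies
$$(L-\omega^2I)x=-\mathrm i\omega Hx. \tag{14}$$
Taking the inner product with $x$ gives $\omega^2\le\Gamma^2$ and $x^*Hx=0$. Put $H_+=H+\delta I$, so that $0\preceq H_+\preceq2I$. Since $H^2\preceq(1-\delta)H+\delta I$, we have
$$\|H_+^{1/2}x\|^2=\delta,\qquad\|Hx\|^2\le\delta. \tag{15}$$
Let $y=e^{-Z}x$ and $R=L_0-(\omega^2/\kappa)I$. Equations (13)–(15) give
$$\|Ry\|\le K\sqrt\delta. \tag{16}$$

Now let $G$ be a real diagonal $N\times N$ matrix with $\|G\|\le1$. Because $H$ is block diagonal, $GH$ is Hermitian. So (14) implies $\operatorname{Re}x^*G(L-\omega^2I)x=0$. This is the multiplier identity used for real uncertainty in [14]. Since $\|e^{-Z}Ge^Z-G\|\le2\|Z\|$, it follows that
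$$|\operatorname{Re}y^*GRy|\le2\|Z\|\,\|Ry\|\le K\sqrt{\delta/b}. \tag{17}$$

Expand $y=\sum_uu\otimes z_u$ over the modes, with $z_u\in\mathbb C^d$. Let $r_u$ be the eigenvalue of $R$ on $u$. Choose a mode $u_*$ minimizing $|r_u|$, and write its term as $y_0=u_*\otimes z_*$. For every $u$,
$$|r_u|\ge\tfrac12|r_u-r_{u_*}|. \tag{18}$$

*Case 1: $u_*$ is flat.* By (16) and (18), $\|y-y_0\|\le K\sqrt\delta$. The rotation $e^Z$ fixes $y_0$, so $\|x-y_0\|\le K\sqrt\delta$. Flatness and (2) give $\|H_+^{1/2}y_0\|\ge\sqrt\mu\,\|z_*\|$. Now (15) yields
$$\sqrt\delta\ge\sqrt\mu\,(1-K\sqrt\delta)-K\sqrt\delta ,$$
which is false for small $\eta$.

*Case 2: $u_*=\chi\otimes e_p\otimes\psi_{kl}$.* Write $y=y_0+y_1+y_2+y_3$, where $y_1,y_2,y_3$ collect the modes in the three lines of (11). By (16) and (18),
$$\|y_2\|\le K2^{k/2}\sqrt\delta,\qquad\|y_3\|\le K\sqrt\delta. \tag{19}$$

To bound $y_1$, let $\mathcal F$ be the set of modes with the same $\chi,p,k$ as $u_*$. Their supports are disjoint. Let $G$ equal $\operatorname{sgn}r_u$ on the support of each $u\in\mathcal F$, and zero elsewhere. The span of $\mathcal F$ and its orthogonal complement are invariant under both $G$ and $R$. Using (11) and (16)–(19), we obtain
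$$\frac{2^{k/2}}{8b}\|y_1\|^2\le\sum_{u\in\mathcal F}|r_u|\,\|z_u\|^2\le|\operatorname{Re}y^*GRy|+\|y_2+y_3\|\,\|Ry\|\le K\sqrt{\delta/b}+K2^{k/2}\delta .$$
Thus $\|y_1\|^2\le K\sqrt\eta$. Since $2^k\le b$, this and (19) give
$$\|y-y_0\|\le K\eta^{1/4},\qquad\|z_*\|\ge1-K\eta^{1/4}. \tag{20}$$

Let $\Pi$ be the coordinate projection onto the agents outside group $p$. We have $\Pi y=\Pi y_3$ and $\|e^Z-I-Z\|\le\|Z\|^2/2$. Therefore
$$\|\Pi(x-Zy_0)\|\le\|y_3\|+\|Z\|\,\|y-y_0\|+\tfrac12\|Z\|^2\le\frac K{\sqrt b}\big(\eta^{1/4}+b^{-1/2}\big). \tag{21}$$
The blocks of $H_+$ outside group $p$ are positive semidefinite, and they sum to at least $(\mu N-N/M)I\succeq mb\,I$. Every block of $Zy_0$ is a multiple of the same vector $z_*$. Hence (12) gives
$$\|H_+^{1/2}\Pi Zy_0\|\ge\frac{\|z_*\|}{16\sqrt b}.$$
On the other hand, $\|H_+^{1/2}\Pi x\|\le\sqrt{\eta/b}$ by (15). Combining these two bounds with (21), we find
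$$\|z_*\|\le K\big(\eta^{1/4}+b_0^{-1/2}\big).$$
This contradicts (20) when $\eta$ is small and $b_0$ is large, with both choices depending only on $\mu$. ∎

## VI. A Sparse Dictionary Learning Example

The negative curvature used in Section IV can arise from sparse coding alone. Take one atom $D$ in the unit ball of $\mathbb R^3$ and a scalar regression weight $w\ge0$. A signal $\xi$ with label $y$ incurs the loss $\frac12(y-\hat y)^2$, where
$$\hat y(\xi)=w\cdot\operatorname*{argmin}_{a\in\mathbb R}\Big\{\tfrac12\|\xi-Da\|^2+\tfrac18|a|\Big\}.$$
This is the task-driven model of [2], with the regularization weight used in the experiments of [1].

**Proposition 2.** *On every connected network with $N\ge4$, there are finitely supported local data distributions for which the aggregate loss has an interior global minimizer with positive definite Hessian, and the local Hessians at this minimizer satisfy $\alpha>0$.*

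*Proof.* Fix $\delta>0$ with $\delta\ge12g_3$. The span of three eigenvectors realizing $g_3$ contains a plane $\mathcal U$ of vectors that vanish at agent 1. Apply Lemma 2 to $\mathcal U$, and add $N\delta I$ to $H_1^0$. This preserves $H^0x=0$, because $x_1=0$. Lemma 3 now gives $2\times2$ blocks with $\alpha(H)>0$ and $\frac1N\sum_iH_i\succeq\frac12I$. Put $\beta_1=-(N-1)\delta$ and $\beta_i=\delta$ for $i\ge2$. Then $\sum_i\beta_i=0$ and $H_i+\beta_iI\succeq0$.

Let $D^*=(\frac12,0,0)$, and let $w^*$ be large. Agent $i$ observes $\xi=(\ell,v)$, with $\ell$ uniform on $\{1,2\}$. Independently, $v$ is uniform on the four vectors $\pm\sqrt2\,\Sigma_i^{1/2}e_1$ and $\pm\sqrt2\,\Sigma_i^{1/2}e_2$, where $\Sigma_i=(H_i+\beta_iI)/(4w^*)^2$. The label is
$$y=w^*(2\ell-\tfrac12)-o_i,\qquad o_i=\beta_i/(20w^*).$$
Wherever the code is positive, $\hat y=w(D^T\xi-\frac18)/\|D\|^2$. At $(D^*,w^*)$ the residual $\hat y-y$ of agent $i$ is therefore $o_i$.

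Suppose that $(D,w)$ makes positive predictions on all samples. On those samples, its predictions differ from the ones at $(D^*,w^*)$ by an affine function $q(\xi)$. All agents have the same mean signal and $\sum_io_i=0$, so the aggregate loss is
$$\tfrac12\sum_io_i^2+\tfrac12\sum_i\mathbb E_i\,q^2 .$$
If instead some prediction is nonpositive, the loss is at least of order $(w^*)^2$. For large $w^*$, the pair $(D^*,w^*)$ is thus a global minimizer. Its aggregate Hessian is positive definite, because $\sum_i\Sigma_i\succ0$ and the map from $(D,w)$ to the coefficients of $q$ has an invertible derivative there.

Each $f_i$ is even in the pair formed by the last two coordinates of $D$. At the minimizer, these coordinates therefore decouple from the others. The first and second derivatives of $\hat y$ in them are $4w^*v$ and $-8\hat yI$. Since $\mathbb E_i\hat y=\frac52w^*$, the corresponding block of $\nabla^2f_i$ is
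$$(4w^*)^2\Sigma_i-20w^*o_iI=H_i .$$
The linearized dynamics contain $A(H)$ as a diagonal block, and hence are unstable. ∎

Proposition 2 does not impose the normalization (2). It describes D4L whenever the feasible sets contain $w^*$ and a corresponding multiplier in their interiors.

## VII. Conclusion

We bounded the non-convexity that the saddle point method of [1] can tolerate when the local Hessians are at most $I$ and their average is well conditioned. The bound is governed by the spacing of the network's singular values, and it is $O(\Gamma/N)$ on every network with $\Gamma/N$ small. A weighted complete graph attains this order when $N$ is a large power of two and $\Gamma\ge1$. For bounded $\Gamma$, no choice of topology or weights gives a tolerance independent of $N$, whereas a quadratic penalty does so when $\gamma\ge1$.

The positive result concerns local stability and does not assert global convergence for non-quadratic losses. We leave open whether sparse networks can attain the order $\Gamma/N$, and what the optimal tolerance is when each agent has a single scalar variable.

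## Appendix A: Proof of Proposition 1

Let $B_r$ be the ball of radius $r$ in $\mathbb R^d$. Let $\varphi$ be the convolution of $\delta\operatorname{dist}(\cdot,B_{2r})^2$ with a smooth, even probability density supported in $B_r$. Then $\varphi=0$ on $B_r$, and
$$0\preceq\nabla^2\varphi\preceq2\delta I,\qquad\|\nabla\varphi(v)-2\delta v\|\le4\delta r .$$
Set $f_i(v)=\frac12v^TH_iv+\varphi(v)$. Consider (3) without projections. Let $z_t$ consist of $x_t$ and the component of $\lambda_t$ in $\operatorname{range}C$. The other component of $\lambda_t$ is constant.

We first show that the iterates stay small. With constants independent of $r$,
$$z_{t+1}=\big(I+\epsilon_tA(H+2\delta I)+O(\epsilon_t^2)\big)z_t+O(\epsilon_tr).$$
Since $H+2\delta I\succ0$, the matrix $A(H+2\delta I)$ is Hurwitz. In an associated Lyapunov norm, $\|z_{t+1}\|\le(1-c_1\epsilon_t)\|z_t\|+c_2\epsilon_tr$ for all large $t$. Hence $\sup_t\|z_t\|\le c_3(\|z_0\|+r)$. If $r$ and the initial point are small, the iterates remain inside the feasible sets and coincide with those of (3).

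Suppose that the residuals in (6) tend to zero. Then $x_t$ approaches the consensus subspace. Summing the blocks of the first residual gives $\sum_i\nabla f_i(x_{i,t})\to0$. Strong convexity of the aggregate loss yields $x_t\to0$. It follows that $C^T\lambda_t\to0$, and so $z_t\to0$. From some time on, the iterates then obey the linear recursion
$$z_{t+1}=\big(I+\epsilon_tA+\epsilon_t^2B\big)z_t, \tag{22}$$
where $A=A(H)$ and $B$ is a fixed matrix. Let $\mathcal S_n$ be the subspace of values at time $n$ whose trajectories under (22) tend to zero. We have shown that $z_n\in\mathcal S_n$ for all large $n$.

These subspaces are proper for large $n$. Choose $a\in(0,\alpha(H))$ so that no two eigenvalues of $A-aI$, equal or not, sum to zero. Let $X=X^T$ solve
$$(A-aI)^TX+X(A-aI)=I .$$
An eigenvector $v$ whose eigenvalue has real part $\alpha(H)$ satisfies $2(\alpha(H)-a)\,v^*Xv=\|v\|^2$. So the form $V(z)=z^TXz$ takes positive values. Along (22), for large $t$,
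$$V(z_{t+1})=(1+2a\epsilon_t)V(z_t)+\big(\epsilon_t+O(\epsilon_t^2)\big)\|z_t\|^2\ge(1+2a\epsilon_t)V(z_t).$$
For large $n$, no point with $V>0$ can therefore belong to $\mathcal S_n$.

Finally, each unprojected step is a smooth map with Jacobian determinant $\det(I-\epsilon_t\nabla^2f)$. This is nonzero because $\nabla^2f\preceq2I$ and $\epsilon_t<\frac12$. Preimages of null sets are thus null. The initial points with $z_n\in\mathcal S_n$ for some large $n$ form a countable union of null sets, which proves (6). ∎
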